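# Which ticket price should be capped? Revenue and consumer surplus under capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box office that must keep an event affordable can limit its average price, its lowest price, or any other increasing function of its prices. We ask which restriction delivers a given consumer surplus at the least cost in revenue, and which at the greatest. We use the event ticket pricing model of Li, Geng and Natarajan, in which demand may not exceed capacity in any of $N$ seat categories. Demand is either multinomial logit (MNL) or vertically differentiated. In the vertical case we assume a single-peaked revenue curve with elasticity nondecreasing up to the peak.

In both models, a ceiling on the *highest* price traces the entire efficient frontier between revenue and surplus. On price lists ordered by quality, it is the only restriction that is efficient for all quality levels and market sizes. A ceiling on the price of the *lowest* category is the opposite extreme: no restriction yields the same surplus with less revenue, provided in the MNL case that this category does not sell out. A cap on the simple average costs at most $(N+1)^2/(4N)$ times the necessary revenue under uniform vertical demand, and this constant is sharp. Under MNL demand with quality sensitivity $\theta$ and qualities $q_1>\dots>q_N$, the factor is at most $\cosh^2(\theta(q_1-q_N)/2)$ if capacities are nondecreasing and the venue is no larger than the market.

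*Key words:* event ticket pricing; price caps; consumer surplus; vertical and horizontal differentiation; capacity constraints

## 1. Introduction

Artists and venues often give up revenue to keep tickets within reach of fans. Li, Geng and Natarajan (henceforth LGN) model this practice in their Event Ticket Pricing (ETP) problem. A box office maximizes revenue over several seat categories, subject to capacities, a cap on the average price, and a ceiling on the price of the lowest category. LGN take these two restrictions as given and derive the resulting prices.

We ask whether they are the right restrictions. We call any rule that cannot be violated by cutting prices a *mandate*. We judge a mandate by its *cost ratio*: the revenue it sacrifices, divided by the least sacrifice that gives customers as much surplus. In general one should not expect a simple rule to have ratio one, since efficient multiproduct price caps usually have to be tuned to demand. The ETP setting is an exception.

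First, we consider vertically differentiated categories, with single-peaked revenue and elasticity nondecreasing up to the peak. A ceiling on the highest price has cost ratio one at every level, and the elasticity condition is necessary for this to hold in every venue. At each surplus level it attains, a ceiling on the lowest price is the worst of all mandates. For a cap on the simple average, the ratio is at most $N/m$, where $m$ is the first category whose cumulative capacity exceeds unrestricted attendance. With uniform tastes, the sharp bound is $(N+m)^2/(4Nm)$.

Next, we consider MNL demand. The outcomes of ceilings on the highest price are exactly the efficient price lists. The ceiling on the lowest category is again the worst mandate, as long as that category does not sell out. If nothing sells out without a mandate, a mild ceiling of this kind costs more than $N$ times what is necessary. We also bound the cost of an average cap, under a condition on the weight it gives to sold-out categories.

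Finally, we show that no other rule on quality-ordered price lists is efficient across all venues. We also extend parts of the analysis to welfare weights that favor low-value customers and to logit demand with a random taste for the event.

The reason for these results is as follows. When the best seats are sold out, the box office can lower their price only by making the alternatives more attractive, since demand would otherwise exceed capacity. A ceiling on the highest price therefore guarantees a level of surplus, and the box office supplies that surplus as cheaply as it can. A ceiling on the lowest price instead concentrates the discount as narrowly as capacity allows.

Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 treat the two demand models, Section 6 gives the extensions, and Section 7 concludes. Appendix A contains the proofs.

## 2. Literature Review

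Our work connects constrained multiproduct pricing with the regulation of a multiproduct monopolist.

In the first stream, Akçay et al. (2010) compare vertical and horizontal demand, and Dong et al. (2009) and Li and Huh (2011) exploit the concavity of logit revenue in sales. Shao and Kleywegt (2020), Shao et al. (2025) and Pham and Mai (2026) develop algorithms for logit pricing with side constraints. LGN obtain sold-out threshold structures. These papers optimize under given constraints, whereas we compare the constraints. Our unrestricted benchmarks are LGN's capacity-only solutions, extended in the vertical case beyond uniform tastes. We use the standard decomposition of a quality ladder into upgrades (Johnson and Myatt 2003). The efficiency of assortative allocation above a reserve is likewise standard (Myerson 1981, Loertscher and Muir 2022).

In the second stream, efficient prices are known as Ramsey prices. They can be implemented by a floor on consumer surplus, by an average cap weighted by the Ramsey quantities, or in the limit by repeated updating of weights (Vogelsang and Finsinger 1979; see Armstrong and Sappington 2007). Each method needs information about demand or past sales. Armstrong and Vickers (1991) study average price constraints, and Cohen et al. (2022) study fairness constraints.

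Two papers are closest to ours. Besanko et al. (1988) analyze a maximum price for a monopolist who chooses qualities, and find that it lowers the quality sold to high-value customers. That distortion is absent in our setting, where seats are fixed and costless to fill. Li and Zhou (2026) ask when price regulations are efficient under linear demand with network spillovers. They find that price ceilings and average caps are efficient only when tuned to an efficient price vector. They also compare the best and worst weights for an average cap.

Relative to this work, we exhibit an untuned rule that is efficient at every level, identify the worst rule among all mandates, and bound the cost of average caps with capacities present. To our knowledge, these results are new.

## 3. Problem Formulation

There are $N\ge2$ categories with qualities $q_1>\dots>q_N>0$ and capacities $\beta_j>0$, measured as fractions of the market. Write $K_n=\beta_1+\dots+\beta_n$, with $K_0=0$. We do not need LGN's assumption $\beta_1\le\dots\le\beta_N$ unless we say so.

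A customer obtains $u_j=\theta q_j-p_j+\mu\zeta_j$ from category $j$ and $u_0=\mu\zeta_0$ from not attending. In the *vertical* model, $\mu=0$, the sensitivity $\theta$ has distribution $F$ on $[0,1]$, and prices are nonnegative. In the *horizontal* model, $\mu=1$, the sensitivity $\theta>0$ is constant, the $\zeta_j$ are independent standard Gumbel variables, and prices are real.

Let $\alpha_j(p)$ be the demand for category $j$. Revenue and consumer surplus are
$$R(p)=\sum_j\alpha_j(p)p_j,\qquad S(p)=\mathbb E\Big[\max_{0\le j\le N}u_j-u_0\Big].$$
As in LGN, a price list is *feasible* if $\alpha_j(p)\le\beta_j$ for all $j$. In both models below there is a unique revenue-maximizing feasible list $p^0$. Denote its revenue by $R_0$ and its surplus by $S_0$.

A *mandate* is a closed set $M$ of price lists such that $p\in M$ and $p'\le p$ imply $p'\in M$. An *outcome* of $M$ is a feasible list in $M$ with maximal revenue. The mandate is *binding* if it contains a feasible list but not $p^0$. Our main examples are:

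- the *top ceiling*, $\max_jp_j\le U$;
- the *average cap*, $\sum_jw_jp_j\le U$, with positive weights summing to one;
- the *bottom ceiling*, $p_N\le U$.

Intersections of mandates are mandates. The full ETP problem, which combines the last two examples, is therefore covered.

The efficient frontier is
$$R^*(\sigma)=\max\{R(p): p\text{ feasible},\ S(p)\ge\sigma\}.$$
A feasible list is *efficient* if $R(p)=R^*(S(p))$. When $S(p)>S_0$, its *cost ratio* is
$$\Gamma(p)=\frac{R_0-R(p)}{R_0-R^*(S(p))}\ge1.$$
The *mild limit* is the limit as $U$ rises to the level at which $p^0$ complies. Throughout, $B(\kappa)=(1+\kappa)^2/(4\kappa)$.

## 4. Mandates under Vertically-Differentiated Demand

Put $q_{N+1}=p_{N+1}=0$, $Q_n=q_n-q_{n+1}$ and $z_n=(p_n-p_{n+1})/Q_n$. We restrict attention to lists with $1\ge z_1\ge\dots\ge z_N\ge0$, and identify such a list with $z$. Nothing is lost by doing so. If $v(\theta)$ is the utility of type $\theta$, replacing each $p_j$ by $\max_\theta\{\theta q_j-v(\theta)\}\le p_j$ produces such a list and changes neither sales nor payments.

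Let $D=1-F$, $r(z)=zD(z)$ and $s(z)=\int_z^1D(u)\,du$. Customers with $\theta>z_n$ buy the $n$th quality increment, so
$$p_j=\sum_{n\ge j}Q_nz_n,\qquad R=\sum_nQ_nr(z_n),\qquad S=\sum_nQ_ns(z_n).\tag{1}$$
Cumulative sales are $x_n=D(z_n)$, with $x_0=0$. Feasibility means $0\le x_n-x_{n-1}\le\beta_n$.

Assume that $F$ has a continuous positive density $f$, and let $\varepsilon(z)=zf(z)/D(z)$ be the elasticity. Then $r'=(1-\varepsilon)D$ and $s'=-D$. We use two conditions.

**(V1)** There is $z^*\in(0,1)$ with $\varepsilon<1$ on $[0,z^*)$ and $\varepsilon>1$ on $(z^*,1)$.

**(V2)** The elasticity $\varepsilon$ is nondecreasing on $[0,z^*]$.

Both hold if the generalized failure rate (Lariviere 2006) is strictly increasing. In particular, they hold for the uniform distribution used by LGN, where $z^*=1/2$.

If $K_N\le D(z^*)$, the venue sells out and no mandate is binding. We therefore assume $K_N>D(z^*)$ and set $m=\min\{n:K_n>D(z^*)\}$.

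### 4.1. The Unrestricted Benchmark

Let $k_n=D^{-1}(\min\{K_n,1\})$. Every feasible list has $z_n\ge k_n$. For $t\in[0,z^*]$, define the *reserve list*
$$z_n(t)=\max\{k_n,t\}.$$
It fills the categories from the top with customers whose type is at least $t$, and it is feasible.

**Lemma 1.** *Under (V1), the unique unrestricted optimum is $z^0=z(z^*)$. Every outcome of every mandate satisfies $z\le z^0$. In particular, a binding mandate strictly increases surplus.*

### 4.2. Ceiling on the Highest Price

**Proposition 1.** *Assume (V1).*

*(i) If (V2) holds, every binding top ceiling has a unique outcome, which is a reserve list and is efficient. These outcomes attain every feasible surplus level above $S_0$.*

*(ii) If (V2) fails, then in some two-category venue a top ceiling has an inefficient outcome.*

Information about demand is needed to predict which point of the frontier a given ceiling will select. It is not needed to reach the frontier.

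When $\varepsilon$ is strictly increasing, the proof shows that the reserve lists are the only efficient lists. A reserve list leaves at most one category with sales strictly between zero and capacity. Hence, whenever an ETP solution leaves two or more categories in that state, some top ceiling gives the same surplus and strictly more revenue.

### 4.3. Ceiling on the Lowest Price

**Proposition 2.** *Assume (V1) and (V2). A binding bottom ceiling has the unique outcome*
$$x^b_n=\max\{x^0_n,\ A-K_N+K_n\},\qquad A=D(U/q_N).\tag{2}$$
*Every outcome of every mandate with the same surplus earns at least as much revenue. If $K_N\le1$, bottom ceilings attain every feasible surplus level above $S_0$. If $F$ is uniform, the cost ratio tends to $q_m/q_N$ in the mild limit.*

Thus, when the venue is no larger than the market, the two ceilings trace the upper and lower boundaries of all the surplus–revenue pairs that mandates can produce.

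For example, let $F$ be uniform, $q=(10,6,1)$ and $\beta=(0.2,0.4,0.4)$. Then $p^0=(6.2,3,0.5)$. A bottom ceiling of $0.3$ raises surplus by $0.12$ and costs $0.04$ in revenue. A top ceiling of about $5.97$ gives the same surplus and costs about $0.0089$.

### 4.4. Cap on the Average Price

**Proposition 3.** *Assume (V1) and (V2), and let $\omega=w_1+\dots+w_m$. Every outcome of a binding average cap has $\Gamma\le1/\omega$. If $F$ is uniform, then*
$$\Gamma\le\frac{(1+\omega)^2}{4\omega}.$$
*For any capacities and weights with $m<N$, no smaller constant holds in the uniform case for all qualities and cap levels.*

For the simple average, $\omega=m/N$ and the uniform bound is $(N+m)^2/(4Nm)$. If $m\ge N/2$, the average cap therefore costs at most $12.5\%$ more than necessary. The worst case is $m=1$, where the factor is $(N+1)^2/(4N)$.

## 5. Mandates under Horizontally-Differentiated Demand

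Write $a_j=\theta q_j$ and $V=\sum_je^{a_j-p_j}$. The no-purchase probability is $y=1/(1+V)$, and
$$\alpha_j=ye^{a_j-p_j},\qquad p_j=a_j+\log(y/\alpha_j),\qquad S=\log(1+V).$$
Let $c_j(y)=a_j+\log(y/\beta_j)$. Feasibility means $p_j\ge c_j(y)$ for all $j$, with equality exactly for the sold-out categories. A *reserve list* is now a list with $p_j=\max\{t,c_j(y)\}$ for some real $t$, where $y$ is the list's own no-purchase probability.

### 5.1. The Unrestricted Benchmark

Revenue is strictly concave in $\alpha$, with $\partial R/\partial\alpha_j=p_j-1/y$. Hence $p^0$ is the reserve list with $t_0=1/y_0$. The next lemma constrains the outcomes of an arbitrary mandate.

**Lemma 2.** *Every mandate containing a feasible list has an outcome. Let $p$ be an outcome, and let $\tau$ be the unique solution of*
$$\tau=1+\sum_j\alpha_j\min\{p_j,\tau\}.\tag{3}$$
*Then*
$$\alpha_j\ge\min\{\beta_j,ye^{a_j-\tau}\}\ \text{ for all }j,\qquad R(p)=\tau-1+\sum_j\beta_j\,(c_j(y)-\tau)^+.\tag{4}$$
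*If the mandate is binding, then $S(p)>S_0$.*

### 5.2. Ceiling on the Highest Price

**Proposition 4.** *The outcomes of top ceilings are exactly the efficient lists. They are reserve lists, and they attain every feasible surplus level above $S_0$.*

Without capacities this is to be expected, since the optimal MNL prices are all equal. With capacities the prices differ, and the ceiling may touch only one of them. It still moves all the others to their efficient levels.

### 5.3. Ceiling on the Lowest Price

**Proposition 5.** *Let $p$ be an outcome of a binding bottom ceiling at which category $N$ is not sold out. Every outcome of every mandate with surplus $S(p)$ earns at least $R(p)$. If nothing sells out at $p^0$, then in the mild limit*
$$\Gamma\to\sum_je^{\theta(q_j-q_N)}>N.$$

### 5.4. Cap on the Average Price

**Proposition 6.** *Let $T$ be the set of categories sold out at $p^0$, and suppose that*
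$$\sum_{j\in T}\beta_j\le\sum_{j\in T}w_j.\tag{5}$$
*Let $\kappa$ be the ratio of the largest to the smallest of the numbers $w_je^{-a_j}$. Every outcome of a binding average cap has $\Gamma\le B(\kappa)$. For the simple average, this reads*
$$\Gamma\le\cosh^2\!\big(\theta(q_1-q_N)/2\big),$$
*and equality holds in the mild limit when $N=2$ and $T=\emptyset$.*

Condition (5) is automatic if $T$ is empty. It holds for capacity weights $w_j=\beta_j/K_N$ if $K_N\le1$. It also holds for the simple average if $K_N\le1$ and $\beta_1\le\dots\le\beta_N$. In that case $c_j(y_0)$ decreases in $j$, so $T=\{1,\dots,i\}$ for some $i\ge0$, and $K_i\le iK_N/N\le i/N$.

## 6. Additional Considerations

### 6.1. Rules That Do Not Depend on Demand

A rule may depend on seat counts, as a capacity-weighted average does, without depending on qualities or market size. To be always efficient, such a rule must in particular be efficient when the market is so small that every $\beta_j\ge1$. This requirement already determines the rule on quality-ordered lists.

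**Proposition 7.** *Fix capacities with every $\beta_j\ge1$, and consider either the uniform vertical model or the horizontal model. Let $M$ be a mandate containing a list of positive prices. Suppose that $M$ has an efficient outcome for every quality vector. Then there is $U\in(0,\infty]$ such that a list $p_1\ge\dots\ge p_N\ge0$ belongs to $M$ if and only if $p_1\le U$.*

### 6.2. Welfare Weights and a Random Taste for the Event

A bottom ceiling might be defended on the ground that low-value customers deserve more weight. Part (i) below shows that, with uniform tastes, the ranking survives even the weight $1-\theta$, which vanishes for the highest type.

**Proposition 8.** *(i) In the uniform vertical model, weight the utility of type $\theta$ by a continuous concave function $h(\theta)\ge0$, not identically zero, and use the weighted surplus in place of $S$. Outcomes of top ceilings remain efficient. The outcome of a binding bottom ceiling still has the least revenue among mandate outcomes with the same weighted surplus.*

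*(ii) In the horizontal model, add a common integrable random term $\eta$, independent of the $\zeta_j$, to $u_1,\dots,u_N$. The outcomes of top ceilings are still exactly the efficient lists.*

## 7. Concluding Remarks

Affordability is commonly measured by the average ticket or the cheapest one. Under the conditions above, the cheapest ticket is the most costly price to restrict for a given gain in surplus, and the most expensive ticket is the least costly. The average lies between them, within explicit bounds.

Three limits of the analysis suggest further work. First, our criterion is surplus. In the vertical model a bottom ceiling is exactly a floor on attendance, so it is the right tool if attendance alone matters. Second, we keep LGN's requirement that demand not exceed capacity. A box office allowed to ration could meet a top ceiling by underpricing only its best seats, and our results do not cover that case. Third, we make no claim for the mixed model in which both $\theta$ and the $\zeta_j$ are random.

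## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Science* **56**(8) 1345–1361.

Armstrong, M., D. E. M. Sappington. 2007. Recent developments in the theory of regulation. *Handbook of Industrial Organization*, vol. 3. Elsevier.

Armstrong, M., J. Vickers. 1991. Welfare effects of price discrimination by a regulated monopolist. *RAND Journal of Economics* **22**(4).

Besanko, D., S. Donnenfeld, L. J. White. 1988. The multiproduct firm, quality choice, and regulation. *Journal of Industrial Economics* **36**(4) 411–429.

Cohen, M. C., A. N. Elmachtoub, X. Lei. 2022. Price discrimination with fairness constraints. *Management Science* **68**(12) 8536–8552.

Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* **11**(2) 317–339.

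Johnson, J. P., D. P. Myatt. 2003. Multiproduct quality competition: Fighting brands and product line pruning. *American Economic Review* **93**(3) 748–774.

Kantorovich, L. V. 1948. Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk* **3**(6) 89–185.

Lariviere, M. A. 2006. A note on probability distributions with increasing generalized failure rates. *Operations Research* **54**(3) 602–604.

Li, C., J. Zhou. 2026. Price regulation and network spillovers. arXiv:2508.17301.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

Li, Y., X. Geng, H. Natarajan. Event ticket pricing with capacity constraints and price restrictions. Manuscript, University of Miami.

Loertscher, S., E. V. Muir. 2022. Monopoly pricing, optimal randomization, and resale. *Journal of Political Economy* **130**(3) 566–635.

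Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* **6**(1) 58–73.

Pham, H. G., T. Mai. 2026. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Shao, H., A. J. Kleywegt. 2020. Tractable constrained optimization over multiple product attributes under discrete choice models. arXiv:2007.09193.

Shao, Q., T. Mai, S.-F. Cheng. 2025. Constrained pricing in choice-based revenue management. arXiv:2501.01764.

Vogelsang, I., J. Finsinger. 1979. A regulatory adjustment process for optimal pricing by multiproduct monopoly firms. *Bell Journal of Economics* **10**(1) 157–171.

## Appendix A: Proofs of Statements

The bounds involving $B$ use the following combination of Jensen's inequality with the inequality of Kantorovich (1948).

**Lemma 3.** *Let $\ell(g)=g\psi(g)$ be convex on $[0,\infty)$, where $\psi\ge0$ is concave and $\psi(0)=0$. Let $n_j>0$, $\gamma\ge0$, $g_j\in[\gamma,\kappa\gamma]$ and $\bar g_j\ge0$. If $\sum n_j\bar g_j\ge\sum n_jg_j$, then*
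$$\sum n_j\ell(g_j)\le B(\kappa)\sum n_j\ell(\bar g_j).$$

**Proof.** We may assume $\gamma>0$. Let $E$ denote the average with weights $n_j$, and put $\rho=Eg^2/(Eg)^2\ge1$. Since $(g-\gamma)(\kappa\gamma-g)\ge0$,
$$Eg^2\le(1+\kappa)\gamma Eg-\kappa\gamma^2\le B(\kappa)(Eg)^2.$$
Thus $\rho\le B(\kappa)$. Jensen's inequality with weights $n_jg_j$, followed by concavity and $\psi(0)=0$, gives
$$E\ell(g)\le Eg\cdot\psi(\rho Eg)\le\rho\,\ell(Eg).$$
Finally, $\ell$ is nondecreasing and convex, so $\ell(Eg)\le\ell(E\bar g)\le E\ell(\bar g)$. Q.E.D.

### Vertical demand

For $t\in[0,z^*]$, let $\Phi_t=r+(1-\varepsilon(t))s$. Its derivative is $D(u)(\varepsilon(t)-\varepsilon(u))$. Under (V1) and (V2), therefore,
$$\Phi_t\text{ is nondecreasing on }[0,t]\text{ and nonincreasing on }[t,1].\tag{6}$$
For uniform $F$, writing $z=1/2-d$ gives
$$r=\tfrac14-d^2,\qquad r'=2d,\qquad s=\tfrac18+\tfrac12(d+d^2).\tag{7}$$

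**Proof of Lemma 1.** By (V1), $r$ is uniquely maximized over $[k_n,1]$ at $z^0_n$. Since $z^0$ is feasible, it is the unique optimum.

Let $z$ be an outcome of a mandate. The maximum of two sequences with increments in $[0,\beta_n]$ again has increments in $[0,\beta_n]$. Applying this to $x$ and $x^0$ shows that $\min\{z,z^0\}$ is feasible. By (1), its prices are no higher than those of $z$, so it complies. It earns strictly more unless $z\le z^0$. The last claim follows because $s$ is strictly decreasing. Q.E.D.

In particular, every outcome has $z_n=k_n$ and $x_n=K_n$ for $n<m$, and $z_n\le z^*$ for $n\ge m$.

**Proof of Proposition 1.** (i) By (6), $z_n(t)$ maximizes $\Phi_t$ over $[k_n,1]$. Hence $z(t)$ maximizes $R+(1-\varepsilon(t))S$ over feasible lists, and so it is efficient.

Let $t<z^*$. The function $s(u)+D(t)u$ has derivative $D(t)-D(u)$, so it is uniquely minimized over $[k_n,1]$ at $z_n(t)$. Thus $z(t)$ uniquely minimizes $S+D(t)p_1$ over feasible lists. Any other feasible list whose top price $p_1$ is no higher therefore has strictly more surplus. Since $1-\varepsilon(t)>0$, it has strictly less revenue. So $z(t)$ is the unique outcome of the ceiling set at its own top price.

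The list $z(0)=k$ has the lowest top price and the highest surplus among feasible lists. By continuity in $t$, the reserve lists cover every binding ceiling and every feasible surplus level above $S_0$.

Any efficient list consequently has the same surplus and revenue as some $z(t)$, so it also maximizes $R+(1-\varepsilon(t))S$. If $\varepsilon$ is strictly increasing, then (6) is strict and that list equals $z(t)$.

(ii) Take $N=2$ and $\beta=(1,1)$. Suppose that all outcomes of top ceilings are efficient, for all $Q_1,Q_2>0$. We deduce (V2).

Fix $t\in(0,z^*)$, and let $z$ be an outcome for $U=q_1t$. By Lemma 1, $z_2\le z_1\le z^*$. The ceiling holds with equality, since $r$ is strictly increasing on $[0,z^*]$.

Suppose that $z_1>z_2$. If $z_2=0$, raising $z_2$ and lowering $z_1$ at constant $p_1$ increases revenue, because $r'(0)=1>r'(z_1)$. So $z_2>0$, and optimality gives $r'(z_1)=r'(z_2)>0$. Efficiency, applied to variations at constant surplus, gives $r'(z_1)/D(z_1)=r'(z_2)/D(z_2)$. These two equations contradict $z_1>z_2$.

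Hence $(t,t)$ is efficient for all $Q_1,Q_2$ and all $t\in(0,z^*)$. Now take any $z_1>z_2$ in $[0,z^*]$ and $Q_1+Q_2=1$, and choose $t$ with $s(t)=Q_1s(z_1)+Q_2s(z_2)$. Efficiency gives $r(t)\ge Q_1r(z_1)+Q_2r(z_2)$. Thus $r$ is a concave function of $s$ on this range. Since $dr/ds=\varepsilon-1$ and $s$ is decreasing, (V2) follows. Q.E.D.

**Proof of Proposition 2.** The ceiling is equivalent to $x_N\ge A$. It is binding when $D(z^*)<A\le\min\{K_N,1\}$. Together with the capacities, it implies $x_n\ge A-K_N+K_n$. By Lemma 1, every outcome therefore has $x\ge x^b$.

The sequence $x^b$ starts at zero and is the maximum of two sequences with increments in $[0,\beta_n]$. So it is feasible, and it complies. It agrees with $x^0$ for $n<m$, and $r$ is strictly increasing on $[0,z^*]$. Hence it is the unique outcome.

Let $x\ne x^b$ be an outcome of any mandate with the same surplus. There is then a first index $i$ with $x^b_i>x_i$, and $i\ge m$. Since $x_i\ge x^0_i$, we have $x^b_i=A-K_N+K_i$. For $n\ge i$,
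$$x^b_n\ge x^b_i+K_n-K_i>x_i+K_n-K_i\ge x_n.$$
Put $t=z_i\le z^*$. Then $z^b_n<z_n\le t$ for $n\ge i$, and $z^b_n\ge z_n\ge t$ for $n<i$. By (6), $\Phi_t(z_n)\ge\Phi_t(z^b_n)$ for every $n$. Multiplying by $Q_n$, summing, and cancelling the equal surpluses gives $R(z)\ge R(z^b)$.

If $K_N\le1$, the choice $A=K_N$ gives $z^b=k$. Continuity in $A$ then yields every surplus level.

Finally, let $F$ be uniform and let $d=A-1/2$ be small. Only $x_N$ differs from $x_N^0$, so the revenue loss is $q_Nd^2$. By (7), the reserve list $z(1/2-c)$ with equal surplus satisfies $q_m(c+c^2)=q_N(d+d^2)$ and loses $q_mc^2$. The ratio of the losses tends to $q_m/q_N$. Q.E.D.

**Proof of Proposition 3.** Let $W_n=w_1+\dots+w_n$, so that the average price is $\sum Q_nW_nz_n$. Let $z$ be an outcome. If every category is sold out, then $z=z(0)$ and $\Gamma=1$. Otherwise, let $i\ge m$ be the first category that is not sold out. We claim that
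$$r'(z_N)\le r'(z_i)/\omega.\tag{8}$$

This is clear if $z_i=z_N$. If not, let $I=\{n\ge i:z_n=z_i\}$ and $I'=\{n:z_n=z_N\}$. Lower the cutoffs in $I$ by $\delta/\sum_IQ_nW_n$, and raise those in $I'$ by $\delta/\sum_{I'}Q_nW_n$. The average price is unchanged. Only category $i$ gains sales, and only categories with positive sales lose any. The change is therefore feasible for small $\delta>0$, and optimality gives
$$r'(z_N)\frac{\sum_{I'}Q_n}{\sum_{I'}Q_nW_n}\le r'(z_i)\frac{\sum_IQ_n}{\sum_IQ_nW_n}.$$
Since $\omega\le W_n\le1$ for $n\ge m$, (8) follows.

We have $z(z_N)\le z\le z(z_i)$. Hence some $\bar z=z(t)$ with $t\in[z_N,z_i]$ has the same surplus as $z$, and $\bar z$ is efficient. The two lists agree for $n<i$, and both lie in $[z_N,z_i]$ for $n\ge i$.

Let $\gamma=1-\varepsilon(z_i)$. By (V2) and (8), $\gamma\le r'/D\le\gamma/\omega$ on $[z_N,z_i]$. Put
$$C=R_0-R(z(z_i))\ge0,\qquad G=S(z)-S(z(z_i))\ge0.$$
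Integrating these bounds coordinate by coordinate gives
$$R_0-R(z)\le C+\gamma G/\omega,\qquad R_0-R(\bar z)\ge C+\gamma G.$$
Thus $\Gamma\le1/\omega$.

For uniform $F$, put $d_n=1/2-z_n$ and $\bar d_n=1/2-\bar z_n$ for $n\ge i$. By (7) and (8), $d_n\in[d_i,d_i/\omega]$. The two revenue losses are $C'+\sum_{n\ge i}Q_nd_n^2$ and $C'+\sum_{n\ge i}Q_n\bar d_n^2$, with a common $C'\ge0$. The second is no larger than the first, and the surpluses are equal. So (7) gives $\sum Q_n\bar d_n\ge\sum Q_nd_n$. Lemma 3 with $\ell(g)=g^2$ yields $\Gamma\le B(1/\omega)=(1+\omega)^2/(4\omega)$.

For sharpness, take $z_n=k_n$ for $n<m$ and $z_n=(1-\lambda W_n)/2$ for $n\ge m$. For small $\lambda>0$ this list is feasible. It maximizes $R-\lambda\sum w_jp_j$ term by term over $z\ge k$, so it is an outcome of the cap set at its own average. By (7), as $\lambda\to0$,
$$\Gamma\to\frac{\big(\sum_{n\ge m}Q_n\big)\big(\sum_{n\ge m}Q_nW_n^2\big)}{\big(\sum_{n\ge m}Q_nW_n\big)^2}.$$
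With $Q_m=1$, $Q_N=\omega$ and $Q_n\to0$ for $m<n<N$, this tends to $(1+\omega)^2/(4\omega)$. Q.E.D.

### Horizontal demand

From now on, let $\ell(g)=(1+g)\log(1+g)-g$ for $g>-1$. This function is convex, and $\ell(g)=g\int_0^1\log(1+ug)\,du$, so Lemma 3 applies to it. For any real $t$, substituting $p_j=t-\log(\alpha_j/n_j)$ gives
$$R=(t-1)(1-y)+\sum_jn_j-\sum_jn_j\,\ell(\alpha_j/n_j-1),\qquad n_j=ye^{a_j-t}.\tag{9}$$

We also need optimality conditions for a binding mandate $\sum w_jp_j\le U$, where $w\ge0$ sums to one. This form includes the bottom ceiling. The derivative of $\sum_iw_ip_i$ in $\alpha_j$ is $-1/y-w_j/\alpha_j\ne0$. So, if some category is not sold out at an outcome, the active constraint gradients are linearly independent. The KKT conditions then give a multiplier $\phi$ such that
$$p_j+\phi w_j/\alpha_j\ge\hat\tau:=(1-\phi)/y,\quad\text{with equality if }\alpha_j<\beta_j.\tag{10}$$
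Here $\phi>0$, since $\phi=0$ would give the optimality conditions for $p^0$.

**Proof of Lemma 2.** Raising any $\alpha_j$ lowers every price. Also, $R\to-\infty$ as $y\to0$. When $y$ is bounded away from zero, raising a sufficiently small $\alpha_j$ increases revenue. The maximization can thus be restricted to a compact set, so an outcome exists.

Equation (3) has a unique solution because its right side has slope between $0$ and $1-y$. Let $I=\{i:p_i\le\tau\}$ and $Y=y+\sum_I\alpha_i$. Then (3) reads $\tau Y=1+\sum_I\alpha_ip_i$.

Suppose that $p_j>\tau$ and $\alpha_j<\beta_j$. Multiply $y$ and the $\alpha_i$, $i\in I$, by $1-\delta$, and add $\delta Y$ to $\alpha_j$. Prices in $I$ are unchanged and all others fall. For small $\delta>0$ the new list is therefore feasible and complies. The derivative of revenue at $\delta=0$ is
$$(p_j-1/y)Y-\sum_I\alpha_i(p_i-1/y)=p_jY-1-\sum_I\alpha_ip_i=(p_j-\tau)Y>0,$$
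a contradiction. So every category priced above $\tau$ is sold out. Together with (3) and $p_j\ge c_j(y)$, this gives (4).

By (3), $\tau\le1+(1-y)\tau$, that is, $\tau\le1/y$. Hence
$$1\ge y+\sum_j\min\{\beta_j,ye^{a_j-1/y}\}.$$
The right side is strictly increasing in $y$ and equals one at $y_0$. Thus $y\le y_0$, with equality only if $\alpha=\alpha^0$. Q.E.D.

**Proof of Proposition 4.** *Step 1.* Fix a value of $V$ attained by a feasible list. This fixes $S$, $y$ and total sales $yV$. Revenue $\sum\alpha_j(a_j+\log(y/\alpha_j))$ is strictly concave on $\{0<\alpha\le\beta,\ \sum\alpha_j=yV\}$. Choose $t$ with $\sum_j\min\{\beta_j,ye^{a_j-t}\}=yV$. The corresponding reserve list satisfies the optimality conditions. It is therefore the unique revenue maximizer among feasible lists with this $V$.

*Step 2.* Let $\hat p$ be a reserve list with parameters $t$ and $\hat y$. We claim that, for every feasible $p$,
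$$V(p)\le V(\hat p)\quad\Longrightarrow\quad\max_j\hat p_j\le\max_jp_j,\tag{11}$$
and that strict inequality on the left gives strict inequality on the right. Indeed, $y\ge\hat y$, so $c_j(\hat y)\le c_j(y)\le p_j$. Also $t\le\max_jp_j$, since otherwise $p<\hat p$ in every coordinate and $V(p)>V(\hat p)$. If $V(p)<V(\hat p)$, then $c_j(\hat y)<p_j$. In that case $t<\max_jp_j$ as well, since otherwise $p\le\hat p$.

*Step 3.* Let $p$ be an outcome of a top ceiling, and let $p'$ be feasible with $S(p')\ge S(p)$. Let $\hat p$ be the reserve list with $V(\hat p)=V(p')$. By (11), $\hat p$ complies with the ceiling. So $R(p')\le R(\hat p)\le R(p)$, and $p$ is efficient.

Conversely, an efficient list $\hat p$ is a reserve list by Step 1. By the strict form of (11), every feasible list with no higher top price has at least as much surplus, and hence no more revenue. So $\hat p$ is an outcome of the ceiling set at its own top price.

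*Step 4.* The maximal revenue at a given $y$ is concave in $y$ and peaks at $y_0$. Every reserve list with $y\le y_0$ is therefore efficient, which gives all feasible surplus levels above $S_0$. Q.E.D.

**Proof of Proposition 5.** Apply (10) with $w_N=1$. It gives $p_j=\max\{\hat\tau,c_j(y)\}$ for $j<N$, and $p_N=\hat\tau-\phi/\alpha_N$. Hence
$$\sum_j\alpha_j\min\{p_j,\hat\tau\}=\hat\tau(1-y)-\phi=\hat\tau-1,$$
so $\hat\tau$ is the solution $\tau$ of (3). Let $p'$ be an outcome of any mandate with the same $y$, and let $\tau'$ solve (3) for $p'$.

*Case 1: $\tau'\ge\tau$.* The categories with $c_j(y)>\tau$ are sold out under $p$, so their capacities sum to less than one. The function $u-1+\sum\beta_j(c_j(y)-u)^+$ is therefore increasing for $u\ge\tau$. By (4), $R(p')\ge R(p)$.

*Case 2: $\tau'<\tau$.* Let $n_j=ye^{a_j-\tau}$ and $\delta_j=\alpha'_j-\min\{\beta_j,n_j\}$. By (4), $\delta_j\ge0$, and $\delta_j=0$ whenever $n_j\ge\beta_j$. Under $p$ we have $\alpha_j=\min\{\beta_j,n_j\}$ for $j<N$, and $n_N<\alpha_N<\beta_N$. Total sales agree, so $\alpha_N=n_N+\sum_j\delta_j$. By (9),
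$$R(p')-R(p)=n_N\,\ell\Big(\sum_j\delta_j/n_N\Big)-\sum_jn_j\,\ell(\delta_j/n_j).$$
The function $\ell$ is convex with $\ell(0)=0$, and $n_j\ge n_N$. Hence $n_j\ell(\delta_j/n_j)\le n_N\ell(\delta_j/n_N)$, and $\ell$ is superadditive on $[0,\infty)$. The difference is therefore nonnegative.

We compute the mild limit for general $w\ge0$, assuming that nothing sells out at $p^0$. Slightly raising one $\alpha_j^0$ lowers all prices, so the loss $L=R_0-R(p)$ tends to zero. By strict concavity, $\alpha\to\alpha^0$. Eventually nothing sells out, and (10) holds with equality.

Multiplying (10) by $\alpha_j$ and summing gives $R(p)=\hat\tau-1$. Likewise, $R_0=t_0-1=\sum_je^{a_j-t_0}$. Use (9) with $t=t_0$, and put $g_j=\alpha_j/n_j-1$. Then
$$L=\sum_jn_j\ell(g_j),\qquad\log(1+g_j)=L+\phi w_j/\alpha_j.$$
Since $L=O(\|g\|^2)$, we get $g_j=\phi w_j/\alpha^0_j+o(\|g\|)$. The efficient list with the same $y$ has equal prices, so it replaces each $g_j$ by the $n$-weighted mean of $g$. As $\ell(g)\sim g^2/2$,
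$$\Gamma\to\Big(\sum_je^{a_j}\Big)\Big(\sum_jw_j^2e^{-a_j}\Big).\tag{12}$$
Taking $w_N=1$ completes the proof. Q.E.D.

**Proof of Proposition 6.** If every category is sold out, the outcome is the only feasible list with maximal surplus, and $\Gamma=1$. Otherwise (10) applies.

*Step 1: $\hat\tau\le t_0$.* Exponentiating (10) and using $e^{-u}\ge1-u$ gives
$$\alpha_j-\phi w_j\le\alpha_je^{-\phi w_j/\alpha_j}\le ye^{a_j-\hat\tau}.$$
Suppose that $\hat\tau>t_0$. Then $y<(1-\phi)y_0$. For $j\notin T$, it follows that $\alpha_j\le(1-\phi)\alpha^0_j+\phi w_j$. For $j\in T$, we have $\alpha_j\le\beta_j=(1-\phi)\alpha^0_j+\phi\beta_j$. Summing these inequalities and using (5) gives the contradiction
$$1<1-\phi+\phi\Big(\sum_{j\in T}\beta_j+\sum_{j\notin T}w_j\Big)\le1.$$

*Step 2: comparing the discounts.* Let $n_j=ye^{a_j-t_0}$, $g_j=\alpha_j/n_j-1$ and $b_j=\beta_j/n_j-1$. Define
$$\chi(g)=(1+g)\big(\log(1+g)-(t_0-\hat\tau)\big).$$
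Condition (10) says that $\chi(g_j)\le\phi w_j/n_j$, with equality unless $g_j=b_j$.

The function $\chi$ is convex, unbounded above, and strictly increasing where it is positive. By Step 1, it is nonpositive on $(-1,0]$. So $\chi(\hat g_j)=\phi w_j/n_j$ has a unique solution $\hat g_j>0$, and $g_j=\min\{\hat g_j,b_j\}$. Let $\gamma=\min_j\hat g_j$. Convexity and $\chi(0)\le0$ give
$$\hat g_j/\gamma\le\chi(\hat g_j)/\chi(\gamma)\le\kappa.$$

The efficient list with the same $y$ is a reserve list. In these coordinates it is $\bar g_j=\min\{c,b_j\}$ for some $c$, and $\sum n_j\bar g_j=\sum n_jg_j$. If $c<\gamma$, then $\bar g\le g$, which forces $\bar g=g$ and $\Gamma=1$.

So assume $c\ge\gamma$, and let $J=\{j:b_j>\gamma\}$. Outside $J$ we have $g_j=\bar g_j=b_j$. On $J$ we have $g_j\in[\gamma,\kappa\gamma]$ and $\bar g_j\ge0$, with equal weighted sums.

*Step 3: comparing the losses.* For independent variables $0<\alpha'\le\beta$ and $y'>0$, define
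$$\Lambda(\alpha',y')=\sum_j\alpha'_j\big(a_j+\log(y'/\alpha'_j)\big)+(t_0-1)\Big(1-y'-\sum_j\alpha'_j\Big).$$
This function is jointly concave. At $(\alpha^0,y_0)$, its derivative in $y'$ is zero. Its derivative in $\alpha'_j$ is $p^0_j-t_0$, which is nonnegative and vanishes for $j\notin T$. Hence $\Lambda\le\Lambda(\alpha^0,y_0)=R_0$.

Moreover, $\Lambda(\alpha',y)$ equals the right side of (9) at $\alpha'$ with $t=t_0$, whether or not $\sum\alpha'_j=1-y$. Let $\tilde\alpha_j=n_j$ on $J$ and $\tilde\alpha_j=\beta_j$ outside $J$. Then $\tilde\alpha\le\beta$, so $C=R_0-\Lambda(\tilde\alpha,y)\ge0$. By (9) and Lemma 3,
$$\Gamma=\frac{C+\sum_Jn_j\ell(g_j)}{C+\sum_Jn_j\ell(\bar g_j)}\le B(\kappa).$$

For the simple average, $\kappa=e^{a_1-a_N}$ and $B(\kappa)=\cosh^2((a_1-a_N)/2)$. When $N=2$ and $T=\emptyset$, this equals the limit (12). Q.E.D.

### Additional considerations

**Proof of Proposition 7.** In the vertical model, let $U=\sup\{p_1:p\in M\}>0$. Take any $p_1>\dots>p_N>0$ with $p_1<U$, and choose $U'\in(p_1,U)$. Then $(U',0,\dots,0)\in M$.

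For the qualities $q=p/t$, this list earns $U'(1-tU'/(p_1-p_2))$, which exceeds $p_1$ for small $t>0$. By the proof of Proposition 1, an efficient outcome is a reserve list, so here it has the form $t'q$. Its revenue exceeds $p_1=tq_1$ and is at most $t'q_1$. Hence $t'>t$, and $p=tq\in M$. Since $M$ is closed, the claim follows.

In the horizontal model, let $U=\sup\{t:(t,\dots,t)\in M\}>0$. Then $M$ contains every list with $\max_jp_j\le U$. No category can sell out, so efficient lists have equal prices, and those in $M$ earn at most $U$. If some $p\in M$ had $p_1>U$, its revenue would tend to $p_1$ as $q_1\to\infty$. For large $q_1$, no outcome would then be efficient. Q.E.D.

**Proof of Proposition 8.** (i) Let $H(z)=\int_z^1h$ and $s_h(z)=\int_z^1H$. The weighted surplus is $\sum Q_ns_h(z_n)$, and $H>0$ on $[0,1)$. Concavity and nonnegativity of $h$ give $2H(z)\ge(1-z)h(z)$. Hence
$$\Big(\frac{1-2z}{H(z)}\Big)'=\frac{(1-2z)h(z)-2H(z)}{H(z)^2}\le0.$$
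It follows that, for $t\in[0,1/2]$, the function $r+\frac{1-2t}{H(t)}s_h$ satisfies (6). The efficiency of reserve lists and the revenue comparison in Proposition 2 used only (6), the nonnegative coefficient on $s$, and the strict monotonicity of $s$. The outcomes themselves do not depend on the welfare weights. Both conclusions therefore carry over.

(ii) Demand is now $\alpha_j=ye^{a_j-p_j}$, where $y=\mathbb E[(e^{-\eta}+V)^{-1}]$ is strictly decreasing in $V$. Surplus is $\mathbb E\log(1+e^\eta V)$, which is strictly increasing in $V$. Define $c_j(y)$ and reserve lists with this $y$. Steps 1–3 in the proof of Proposition 4 use only these properties, so they apply unchanged. Q.E.D.
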